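\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{Highly accurate computation of kernel eigenvalues\\ from complex samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigenvalues of an analytic positive definite kernel decay rapidly, and those below machine precision are lost as soon as the kernel matrix is rounded. We show that, for many kernels, they can be recovered from equally inaccurate samples at complex points. The main result applies to every translation invariant kernel with a radial, log-concave spectral density, such as the Gaussian and sinc kernels, and to all inverse multiquadrics. For any $m$ distinct nodes in a fixed cube, polynomially many samples of accuracy $\epsilon$ give every eigenvalue of the kernel matrix with relative error at most $\epsilon\,(m+\log\epsilon^{-1})^{C}$, whenever this bound is below one. The bound is independent of the size of the eigenvalue and of the separation of the nodes, and it is uniform in the flat limit. For the integral operator, an eigenvalue of size $10^{-p}$ requires $\mathcal{O}(\log p)$ guard digits. In one dimension the whole algorithm runs in floating point arithmetic, barring overflow and underflow. In higher dimensions, two pivoting steps use exact arithmetic. For general analytic kernels on convex domains we identify the condition number of the problem. When the samples are accurate enough, the algorithm attains it up to a power of the number of interpolation points.
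\end{abstract}

{\bf Keywords:} high relative accuracy, analytic kernels, radial basis functions, Mercer expansion, condition number.

\vspace{0.05in}

{\bf AMS classifications:} 65F15, 65D12, 65E05, 65R20.

\section{Introduction}

The eigenvalues of a positive definite kernel are the coefficients of its Mercer expansion. For analytic kernels they are mostly very small, and standard methods deliver them with small absolute error only. Yet the determinant of a kernel matrix, for example, is as sensitive to a relative change in the smallest eigenvalue as to one in the largest. The resulting difficulties are familiar in radial basis function approximation and in Gaussian process regression; see \cite{KO} for a recent account.

A better eigensolver cannot remove the problem. If the entries of a matrix $A$ with unit diagonal are known to within $\epsilon$, then $A$ cannot be told apart from $A+\epsilon I$. The question addressed in this paper is whether \emph{other} values of the kernel, known to the same accuracy, retain the missing information. It is suggested by the work of Wang and Huybrechs \cite{WH} on Chebyshev coefficients. We first review that work and what is known for eigenvalues.

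\subsection{Accurate computation of small expansion coefficients}

Bornemann \cite{Bo} showed that, for large classes of analytic functions, a tiny Taylor coefficient is given with small relative error by a Cauchy integral over a circle of suitable radius. Wang and Huybrechs \cite{WH} obtained the corresponding result for Chebyshev coefficients, with Bernstein ellipses in place of circles. In both cases the basis is known in advance and each coefficient is a linear functional of the samples.

Neither property holds for eigenvalues. One might compute the bivariate Chebyshev coefficients of the kernel by the method of \cite{WH} and continue from there, but this is not sufficient. Example~\ref{ex:cheb} shows that, for a flat Gaussian, a relative error $\epsilon$ in a single Chebyshev coefficient can cause a relative error in the determinant of the $m\times m$ kernel matrix that exceeds $\epsilon$ by a factor exponential in $m$.

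\subsection{Accurate computation of small eigenvalues}

Existing methods with high relative accuracy exploit special structure. For matrices, this may be Cauchy or Vandermonde structure \cite{DGE,De}, or an accurately known bidiagonal factorization of a totally nonnegative matrix \cite{Ko}. For integral operators it is typically a commuting differential operator, as for the sinc kernel \cite{XRY} and the Airy kernel \cite{SS}.

Stable interpolation with flat radial kernels has been achieved by means of explicit expansions of particular kernels \cite{FLF,FM}, and by making the shape parameter complex \cite{FW,WF}. The latter approach is close in spirit to ours, but it aims at the interpolant and still requires the solution of systems with the kernel matrix, at other values of the parameter. Asymptotic formulas for the eigenvalues in the flat limit, with the nodes held fixed, are given in \cite{BU}. Complex points and Cauchy integrals are also used for low rank approximation of analytic kernels \cite{YXY,We}, with normwise error bounds. We are not aware of an earlier method with a proven relative error bound that is polynomial in $m$, for all eigenvalues and arbitrary nodes, even for the Gaussian kernel on an interval.

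\subsection{Main results and outline of this paper}

Our main result, Theorem~\ref{thm:main}, concerns the matrices
\[
A=\big[\varphi(\sigma(x_i-x_j))\big]_{i,j=1}^m,\qquad x_i\in[-1,1]^d,\quad \sigma>0 ,
\]
where the nodes are distinct, and $\varphi$ is an inverse multiquadric or the Fourier transform of a radial log-concave density. Let $Q=2+m+\sigma+\log\epsilon^{-1}$. There is a constant $C=C(\varphi,d)$ such that, if $Q^C\epsilon\le1$, at most $Q^C$ complex samples of accuracy $\epsilon$ yield approximations with
\begin{equation}\label{eq:main}
|\hat\lambda_k-\lambda_k(A)|\le Q^C\epsilon\,\lambda_k(A),\qquad k=1,\dots,m .
\end{equation}
The nodes may be arbitrarily close and $\sigma$ arbitrarily small. For $d=1$ all operations are performed with unit roundoff $\epsilon$. For $d\geq2$ two pivoting steps, which involve no off-diagonal values of the kernel, are performed exactly. Overflow and underflow are disregarded throughout. The exponents that we obtain are large, and we report no numerical experiments.

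In \S\ref{sec:cond} we define a condition number $\kappa$ for an arbitrary positive definite kernel. We show that, if $\kappa\epsilon\le1$, no algorithm can guarantee a relative error below $\kappa\epsilon/(4m)$ when sample errors are measured against the diagonal of the kernel. In \S\ref{sec:alg} we give an algorithm with relative error $\mathcal{O}(N^6\kappa\epsilon)$, provided this quantity is small and the kernel is resolved by an $N$-dimensional space of polynomials. As in \cite{Bo,WH}, a normalized quantity is computed with small absolute error, and the normalization is then tuned to each eigenvalue.

The analytic part of the paper is \S\ref{sec:radial}, where we prove that $N$ and $\kappa$ are polynomially bounded for the kernels above. An example shows that the hypothesis on the spectral density cannot simply be omitted. Integral operators are treated in \S\ref{sec:op}, and \S\ref{sec:conclusion} lists some open questions.

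\section{The condition number of kernel eigenvalues}\label{sec:cond}

\subsection{Samples and norms}

Let $K$ be a positive definite kernel on a set $\Omega\subset\C^d$, with reproducing kernel Hilbert space $\cH$, and suppose that
\[
M(z)=K(z,z)^{1/2}>0 .
\]
We are given nodes $X=\{x_1,\dots,x_m\}\subset\Omega$ such that $A=[K(x_i,x_j)]$ is nonsingular, and a positive diagonal matrix $D$. We seek the eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ of $DAD$. The matrix $D$ will accommodate quadrature weights.

The kernel may be sampled on a finite set $Z\subset\Omega\setminus X$, and the samples satisfy
\begin{equation}\label{eq:noise}
|\hat K(z,\zeta)-K(z,\zeta)|\le\epsilon\,M(z)M(\zeta),\qquad z,\zeta\in Z,
\end{equation}
with $0<\epsilon\le 1/100$. Since $|K(z,\zeta)|\le M(z)M(\zeta)$, samples with relative error $\epsilon$ qualify.

Let $\cP$ be the space of polynomials of total degree less than $n$, and let $N=\dim\cP$. We assume that no nonzero element of $\cP$ vanishes on $Z$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $g(X)$ for the vector of values of $g$ at the nodes. Define
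\begin{equation}\label{eq:norms}
\|g\|_Z=\max_{z\in Z}\frac{|g(z)|}{M(z)},\qquad
\|g\|_X=|A^{-1/2}g(X)|=\max_{c\ne0}\frac{|\sum_jc_jg(x_j)|}{\big(\sum_{i,j}c_i\bar c_jK(x_i,x_j)\big)^{1/2}} .
\end{equation}
The second quantity is also the least norm of an element of $\cH$ that agrees with $g$ on $X$. The \emph{condition number} is
\begin{equation}\label{eq:kappa}
\kappa=\max_{0\ne g\in\cP}\frac{\|g\|_X^2}{\|g\|_Z^2}.
\end{equation}
We call $K$ \emph{resolved} if for every $f\in\cH$ there is a $g\in\cP$ with
\begin{equation}\label{eq:resolved}
\|f-g\|_Z+\|f-g\|_X\le\epsilon\|f\|_\cH .
\end{equation}

Two comments on these definitions are in order.
\begin{itemize}
\item Suppose that $\Omega$ is open and convex, that $K$ is analytic in $(z,\bar\zeta)$, and that $Z$ is taken from a fixed compact subset of $\Omega$. Then \eqref{eq:resolved} holds for all large $n$. Indeed, the unit ball of $\cH$ is a normal family, and polynomials are dense among the analytic functions on a convex domain.
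\item If $K$ is resolved, then
\begin{equation}\label{eq:trivial}
N\ge m\qquad\text{and}\qquad\kappa\ge\tfrac12 .
\end{equation}
To see this, note that every vector in $\C^m$ equals $f(X)$ for some $f$ with $\|f\|_X=\|f\|_\cH\ge\|f\|_Z$. By \eqref{eq:resolved}, no nonzero vector is orthogonal to $\cP|_X$ in the inner product of $\|\cdot\|_X$, and $\kappa\ge(1-\epsilon)^2/(1+\epsilon)^2$.
\end{itemize}

\subsection{A lower bound for all algorithms}

\begin{theorem}\label{thm:lower}
Let $K$ be resolved. There are a second resolved kernel $\tilde K$ and a set of samples that satisfies \eqref{eq:noise} for both kernels, such that the matrix $\tilde A$ of $\tilde K$ has
\[
\det\tilde A=(1+\kappa\epsilon)\det A .
\]
If $\kappa\epsilon\le1$, every algorithm that is given these samples commits a relative error of at least $\kappa\epsilon/(4m)$ in some eigenvalue, for one of the two kernels.
\end{theorem}

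\begin{proof}
Let $g$ attain the maximum in \eqref{eq:kappa}, with $\|g\|_Z=1$, and put
\[
\tilde K(z,\zeta)=K(z,\zeta)+\epsilon\,g(z)\overline{g(\zeta)} .
\]
The exact values of $\tilde K$ are admissible samples of both kernels. Each element of the unit ball of the new Hilbert space is the sum of an element of the old unit ball and a multiple of $g$. Moreover, neither norm in \eqref{eq:norms} increases. Hence $\tilde K$ is resolved.

The formula for a rank one update gives $\det\tilde A=(1+\epsilon\|g\|_X^2)\det A$. If one list of numbers approximates both spectra with relative error $\delta<1$, it follows that $((1+\delta)/(1-\delta))^m\ge1+\kappa\epsilon$. Therefore $\delta\ge\tanh(\log(1+\kappa\epsilon)/(2m))\ge\kappa\epsilon/(4m)$.
\end{proof}

\section{Computing the eigenvalues from complex samples}\label{sec:alg}

We use the standard model of binary floating point arithmetic with unit roundoff $\epsilon$ and unbounded exponent range, in which each complex operation has relative error $\mathcal{O}(\epsilon)$ \cite[Lemma~3.5]{Hi}. The coordinates of the points in $X$ and $Z$ and the entries of $D$ are floating point numbers. All constants in this section are absolute, and $\preceq$ denotes the usual order of Hermitian matrices.

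\subsection{An exchange procedure}

Let $W$ be an $r\times q$ matrix of rank $r$. We look for a set $J$ of $r$ columns such that $Y=W_J^{-1}W$ has bounded entries. The rows of $Y$ are indexed by $J$. The following procedure is classical; see Knuth \cite{Kn}, and \cite{BDSV} for the use of its first phase in selecting interpolation points.

First, for $k=1,\dots,r$, subtract from row $k$ the combination of the earlier rows that annihilates it in the columns $j_1,\dots,j_{k-1}$, and let $j_k$ be the position of its largest entry. Put $J=\{j_1,\dots,j_r\}$. Then, as long as some $|Y_{ai}|$ exceeds $2$, replace $a$ by $i$ in $J$ and recompute $Y$.

\begin{lemma}\label{lem:exchange}
Suppose that the moduli inspected by this procedure have relative errors of at most $1/5$. Then it stops after $\mathcal{O}(r\log 2r)$ exchanges, and all entries of the final $Y$ have modulus at most $5/2$.
\end{lemma}

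\begin{proof}
After the first phase, each entry of a reduced row is at most $3/2$ times its pivot in modulus. Hence no $r\times r$ minor of $W$ exceeds $r!\,(3/2)^r|\det W_J|$. By Cramer's rule an exchange multiplies $|\det W_J|$ by $|Y_{ai}|>5/3$. The final bound follows from the stopping rule.
\end{proof}

An important case is $W=[v_it_i^{k-1}]_{k,i}$, with distinct $t_i\in\C$ and $v_i\neq0$. The $k$-th reduced row and the matrix $Y$ then have the entries
\begin{equation}\label{eq:products}
v_i\prod_{l<k}(t_i-t_{j_l})\qquad\text{and}\qquad Y_{ai}=\frac{v_i}{v_a}\prod_{b\in J\setminus\{a\}}\frac{t_i-t_b}{t_a-t_b}.
\end{equation}
If the $t_i$ are floating point numbers, only exact data are subtracted in these formulas. They can therefore be evaluated with relative error $\mathcal{O}(r\epsilon)$, in addition to that of the $v_i$. This is the mechanism behind the algorithms for Cauchy matrices in \cite{De}. By reusing common factors, all of $Y$ is obtained in $\mathcal{O}(rq)$ operations.

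\subsection{The algorithm}

For a scale $\tau=2^j$ we define the \emph{normalized resolvent}
\begin{equation}\label{eq:R}
R(\tau)=\tau^2(DAD+\tau^2I)^{-1}=\Sigma(A+\Sigma^2)^{-1}\Sigma,\qquad\Sigma=\tau D^{-1}.
\end{equation}
Its eigenvalues are $r_k(\tau)=\tau^2/(\lambda_k+\tau^2)$. We approximate it without forming $A$.

\begin{enumerate}
\item For $z\in Z$, let $s(z)$ be the rounded square root of $\operatorname{Re}\hat K(z,z)$. Apply the exchange procedure to $[p_k(z)/s(z)]_{k,z}$, where $p_1,\dots,p_N$ are the monomials in $\cP$. This selects points $z_1,\dots,z_N$. Let $\ell_j\in\cP$ be their Lagrange polynomials, and define
\[
g_j=s(z_j)\ell_j,\qquad L=[g_j(x_i)]_{i,j}\in\C^{m\times N}.
\]
\item Sample the $N\times N$ matrix $G=[K(z_i,z_j)/(s(z_i)s(z_j))]$.
\item Use the exchange procedure to select an $m\times m$ submatrix $B$ of $[L,\ \Sigma]$, and compute
\[
Y=[Y_1,\ Y_2]=B^{-1}[L,\ \Sigma].
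\]
\item Form $S=Y_1GY_1^*+Y_2Y_2^*$. Compute $Y_2^*S^{-1}Y_2$ by a Cholesky factorization, and then compute its eigenvalues.
\end{enumerate}

Only steps 3 and 4 depend on $\tau$. Step 3 represents a subspace by a bounded basis that contains an identity block, in the manner of the permuted graph bases of \cite{MP}. Hermitian matrices are stored by their upper triangles and real diagonals. For the eigenvalues in step 4, any method with normwise error $\mathcal{O}(m^4\epsilon)$ will do, such as Householder reduction followed by bisection.

For $d\ge2$, the exchange procedures in steps 1 and 3 are carried out in rational arithmetic, and $Y$ is then rounded. The time is polynomial in $N$ and in the total length of the points, the numbers $s(z)$ and $\Sigma$, written as fractions. For $d=1$ there is no need for this. Step 1 is covered by \eqref{eq:products}, and so is step 3, by the next lemma.

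\begin{lemma}\label{lem:dual}
Let $d=1$, let $(t_1,\dots,t_{N+m})=(z_1,\dots,z_N,x_1,\dots,x_m)$, and let $\Pi(t)=\prod_i(t-t_i)$. Put
\[
v_j=-\frac{s(z_j)}{\Pi'(z_j)}\quad(j\le N),\qquad v_{N+k}=\frac{\Sigma_{kk}}{\Pi'(x_k)}\quad(k\le m).
\]
Then $[L,\ \Sigma]$ has the same row space as the $m\times(N+m)$ matrix $[v_it_i^{k-1}]_{k,i}$.
\end{lemma}

\begin{proof}
Write $\Pi=\omega\,\omega_X$, where $\omega(t)=\prod_j(t-z_j)$. The polynomials $q_k(t)=\omega(x_k)\omega_X(t)/(t-x_k)$ form a basis of the polynomials of degree less than $m$. They satisfy
\[
v_jq_k(z_j)=\frac{s(z_j)\,\omega(x_k)}{\omega'(z_j)(x_k-z_j)}=L_{kj},\qquad v_{N+l}\,q_k(x_l)=\Sigma_{kl}.\qedhere
\]
\end{proof}

For given $J$, the matrix $Y$ depends only on the row space. For $d=1$ we therefore apply the exchange procedure to $[v_it_i^{k-1}]$, and never form $L$ or $B$. In every dimension, the computed $\hat Y$ then has entrywise relative error $\mathcal{O}((N+m)\epsilon)$.

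\subsection{Absolute stability}

\begin{theorem}\label{thm:abs}
There is an absolute constant $C_0$ with the following property. Suppose that $K$ is resolved and that
\[
\delta:=C_0N^6\kappa\epsilon\le\tfrac1{100}.
\]
Then, for every $D$ and every $\tau=2^j$, the algorithm runs to completion. The computed matrix $\hat R(\tau)$ and its computed eigenvalues, in increasing order, satisfy
\[
\|\hat R(\tau)-R(\tau)\|\le\delta,\qquad|\hat r_k(\tau)-r_k(\tau)|\le\delta .
\]
\end{theorem}

\begin{proof}
We use \eqref{eq:trivial} freely. It shows that $N\epsilon$ is small, so that Lemma~\ref{lem:exchange} applies in steps 1 and 3. The bounded entries produced in step 1 are the numbers $g_j(z)/s(z)$. Since $s=(1+\mathcal{O}(\epsilon))M$, we have $\|g_j\|_Z\le3$, and hence $\|g_j\|_X^2\le9\kappa$. Summing over the columns of $A^{-1/2}L$ gives
\begin{equation}\label{eq:LL}
LL^*\preceq9N\kappa\,A .
\end{equation}

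We first bound the interpolation error. The operator $\mathcal{I}f=\sum_jf(z_j)\ell_j$ reproduces $\cP$ and satisfies $\|\mathcal{I}f\|_Z\le4N\|f\|_Z$. With $f$ and $g$ as in \eqref{eq:resolved},
\[
\|f-\mathcal{I}f\|_X\le\|f-g\|_X+\sqrt\kappa\,\|\mathcal{I}(f-g)\|_Z\le\beta\|f\|_\cH,\qquad\beta=6N\sqrt\kappa\,\epsilon\le1 .
\]
Define operators on $\cH$ by $E_Xf=f(X)$ and $E_Zf=(f(z_j)/s(z_j))_j$. Then $E_XE_X^*=A$ and $E_ZE_Z^*=G$, and the last estimate says that $\|A^{-1/2}(LE_Z-E_X)\|\le\beta$. As $\|A^{-1/2}E_X\|=1$, we obtain
\begin{equation}\label{eq:loewner}
-3\beta A\preceq LGL^*-A\preceq3\beta A .
\end{equation}

Next we show that step 4 is well conditioned. Let $S_0=B^{-1}(A+\Sigma^2)B^{-*}$. By \eqref{eq:R} and \eqref{eq:loewner},
\[
R(\tau)=Y_2^*S_0^{-1}Y_2,\qquad\|S_0^{-1/2}Y_2\|\le1,\qquad\|S_0^{-1/2}(S-S_0)S_0^{-1/2}\|\le3\beta .
\]
The matrix $Y$ contains the identity as a submatrix. Together with \eqref{eq:LL}, this yields the key inequality
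\begin{equation}\label{eq:key}
I\preceq YY^*=B^{-1}(LL^*+\Sigma^2)B^{-*}\preceq9N\kappa\,S_0 .
\end{equation}

It remains to account for the sampling and rounding errors. The entries of $Y$ and $G$ are $\mathcal{O}(1)$, and they are known to within $\mathcal{O}(N\epsilon)$ and $\mathcal{O}(\epsilon)$ respectively. Thus the computed $\hat S$ has entries of size $\mathcal{O}(N^2)$ with errors $\mathcal{O}(N^3\epsilon)$, and $\|\hat S-S\|=\mathcal{O}(N^4\epsilon)$. If $C_0$ is large enough, \eqref{eq:key} shows that the least eigenvalue of $\hat S$ is at least $1/(18N\kappa)$. The Cholesky factorization therefore succeeds \cite[Thm.~10.7]{Hi}.

Let $y$ be a column of $Y_2$, let $u=S_0^{-1}y$, and let $\hat y$ and $\hat u$ be their computed counterparts. By \cite[Thm.~10.4]{Hi},
\[
(\hat S+\Delta)\hat u=\hat y,\qquad\|\Delta\|=\mathcal{O}(m^2N^2\epsilon).
\]
From \eqref{eq:key} and $|\hat y-y|=\mathcal{O}(N^{3/2}\epsilon)$ we get
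\[
\|S_0^{-1/2}(\hat S+\Delta)S_0^{-1/2}-I\|+|S_0^{-1/2}(\hat y-y)|=\mathcal{O}(N^5\kappa\epsilon).
\]
Since $|S_0^{-1/2}y|\le1$, it follows that
\[
|Y_2^*(\hat u-u)|\le|S_0^{1/2}(\hat u-u)|=\mathcal{O}(N^5\kappa\epsilon),\qquad|\hat u|=\mathcal{O}(\sqrt{N\kappa}).
\]
The computed product $\hat Y_2^*\hat u$ differs from $Y_2^*\hat u$ by $\mathcal{O}(N^2\epsilon|\hat u|)$. Hence each column of $R(\tau)$ is obtained with error $\mathcal{O}(N^5\kappa\epsilon)$. Both assertions follow from the resulting bound in the Frobenius norm and from Weyl's inequality.
\end{proof}

\subsection{Relative stability}

The bound in Theorem~\ref{thm:abs} does not depend on $\tau$. The scale can thus take over the role that the radius of the contour has in \cite{Bo,WH}. For the $k$-th eigenvalue the right choice is $\tau^2\approx\lambda_k$, and it can be found automatically.

\begin{theorem}\label{thm:rel}
Under the assumptions of Theorem~\ref{thm:abs}, every eigenvalue of $DAD$ can be computed with
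\[
|\hat\lambda_k-\lambda_k|\le12\,\delta\lambda_k .
\]
In total at most $|Z|+N^2$ samples are used, and $\mathcal{O}(\log(2+|\log\lambda_k|))$ scales are tried for $\lambda_k$. For $d=1$ only floating point arithmetic is needed. Step 1 then takes $\mathcal{O}(|Z|N^2\log 2N)$ operations, and each scale takes $\mathcal{O}(mN^2\log 2m)$ operations and one Hermitian eigenvalue problem of order $m$.
\end{theorem}

\begin{proof}
We have $\hat r_k(\tau)<1/2$ if $\tau^2\le\lambda_k/2$, and $\hat r_k(\tau)>1/2$ if $\tau^2\ge2\lambda_k$. By trying $j=0,\pm1,\pm2,\pm4,\dots$ and then bisecting, we find within the stated number of trials an integer $j$ with
\[
\hat r_k(2^{j-1})<\tfrac12\le\hat r_k(2^j).
\]
For $\tau=2^j$, the first inequality implies $r_k(\tau)<0.81$. The number $\tau^2(1-\hat r_k)/\hat r_k$ therefore approximates $\lambda_k$ with relative error
\[
\frac{|\hat r_k-r_k|}{\hat r_k(1-r_k)}\le11\,\delta,
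\]
and its evaluation adds $\mathcal{O}(\epsilon)$. The operation counts follow from Lemma~\ref{lem:exchange} and \eqref{eq:products}.
\end{proof}

By Theorem~\ref{thm:lower}, this accuracy is optimal in the model \eqref{eq:noise}, for each kernel and each set of nodes, up to a factor $\mathcal{O}(N^7)$.

\section{Condition number of translation invariant kernels}\label{sec:radial}

We now consider
\begin{equation}\label{eq:stationary}
K(z,\zeta)=\varphi(\sigma(z-\bar\zeta)),\qquad\varphi(z)=\int_{\R^d}e^{i\xi\cdot z}w(\xi)\,d\xi,
\end{equation}
where $w$ is an even probability density and $\sigma>0$. We call $\varphi$ \emph{admissible} if there are a radial log-concave probability density $w_0$ and constants $\gamma\ge1$ and $q\ge0$ such that, for all $\xi,y\in\R^d$,
\begin{equation}\label{eq:admissible}
w(\xi)\ge\frac{w_0(\xi)}{\gamma(1+|\xi|)^q},\qquad\int e^{\xi\cdot y}w(\xi)\,d\xi\le\gamma\int e^{\xi\cdot y}w_0(\xi)\,d\xi .
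\end{equation}
The choice $w=w_0$ covers the Gaussian, the sinc kernel and its analogue for a ball of frequencies. Inverse multiquadrics are treated in Example~\ref{ex:imq}.

\begin{theorem}\label{thm:main}
For every admissible $\varphi$ on $\R^d$ there is a constant $C$ with the following property. Let $m\ge1$ and $\sigma>0$, put $Q=2+m+\sigma+\log\epsilon^{-1}$, and suppose that $Q^C\epsilon\le1$. Then there are a degree $n$ and a grid $Z_0\subset\C^d$ of floating point numbers such that, for every set $X$ of $m$ distinct points in $[-1,1]^d$ and for $Z=Z_0\setminus X$, the kernel \eqref{eq:stationary} is resolved and
\[
|Z|+N^2\le Q^C,\qquad\kappa\le Q^C .
\]
For floating point data $X$ and $D$, the algorithm of \S\ref{sec:alg} computes all eigenvalues of $DAD$ with relative error at most $Q^C\epsilon$.
\end{theorem}

The idea is to bound the Fourier transform of an analytic function by choosing the best horizontal contour for each frequency. For a log-concave density, the resulting bound essentially recovers $w^{1/2}$. The same duality underlies the weighted Paley--Wiener theorem of \cite{LY}. Here, however, the function is controlled only on a bounded set and the estimates must be uniform in the nodes. This requires inequalities for exponential sums that do not depend on the separation of the exponents.

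From now on $C$ denotes constants that depend only on $\varphi$ and $d$. A quantity is \emph{polynomially bounded} if it is at most $Q^C$. We make two normalizations. First, write
\[
w_0(\xi)=w_0(0)e^{-2V(|\xi|)},
\]
where $V:[0,\infty)\to[0,\infty]$ is convex and nondecreasing with $V(0)=0$. After changing $w_0$ on a null set, $V$ is lower semicontinuous. A dilation, which changes $\sigma$ and $\gamma$ by constant factors, arranges that $\max\{r:V(r)\le1/2\}=1$. By convexity,
\begin{equation}\label{eq:V}
V(1)\le\tfrac12,\qquad V(r)\ge\tfrac12(r-1)\quad(r\ge0).
\end{equation}
Second, for the analysis only, we use $\sigma z$ as the variable. The kernel is then $\varphi(z-\bar\zeta)$, the nodes lie in $[-\sigma,\sigma]^d$, and by Jensen's inequality
\[
M(x+iy)^2=\int e^{-2\xi\cdot y}w(\xi)\,d\xi\ge1 .
\]

\subsection{Inequalities for exponential sums}

To a vector $c\in\C^m$ we associate
\[
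p(\xi)=\sum_{j=1}^mc_je^{i\xi\cdot x_j},\qquad\|p\|_V^2=\int|p(\xi)|^2e^{-2V(|\xi|)}d\xi .
\]
The quadratic form in \eqref{eq:norms} equals $\int|p|^2w$. We will use the following inequality \cite[Thm.~2.3]{Er}. If $u(t)$ is a linear combination of at most $m$ functions $e^{i\mu t}$ with $\mu\in\R$, then
\begin{equation}\label{eq:erdelyi}
\max_{[0,1]}|u|\le\frac{\pi m}{2}\,\|u\|_{L^2[0,1]} .
\end{equation}

\begin{lemma}\label{lem:sums}
There is a number $\Lambda=Cm^d(m^2+\sigma)\ge2$ such that, for all $c\in\C^m$ and $\xi,h\in\R^d$,
\begin{align}
|p(\xi+h)|&\le\Lambda\,e^{V(|\xi|)+\Lambda|h|}\,\|p\|_V,\label{eq:shift}\\
|p(\xi)|&\le\Lambda\,(1+2\Lambda|\xi|)^m\,\|p\|_V.\label{eq:growth}
\end{align}
\end{lemma}

\begin{proof}
Consider first a subspace of $L^2[0,1]$ spanned by at most $m$ exponentials $e^{i\mu t}$ with $|\mu|\le C\sigma$. Let $\partial$ denote differentiation on this subspace. Then
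\[
\langle(\partial+\partial^*)u,u\rangle=|u(1)|^2-|u(0)|^2 .
\]
By \eqref{eq:erdelyi}, $\partial+\partial^*$ is a difference of two operators of rank one and norm at most $Cm^2$. In a Schur form of $\partial$, the diagonal consists of the numbers $i\mu$, and the strictly upper triangular part is that of $\partial+\partial^*$. Bounding the latter in the Frobenius norm gives
\begin{equation}\label{eq:markov1}
\|u'\|_{L^2[0,1]}\le C(m^2+\sigma)\|u\|_{L^2[0,1]} .
\end{equation}

Given $\xi$, choose unit vectors $e_1,\dots,e_d$ with $e_l\cdot\xi\le-|\xi|/2$, obtained from one fixed basis by an orthogonal transformation. If $h=d^{-1}\sum_lt_le_l$ with $t\in[0,1]^d$, then $|h|\le1$ and
\[
|\xi+h|^2\le|\xi|^2-|\xi||h|+|h|^2\le\max(|\xi|,1)^2 .
\]
Hence $V(|\xi+h|)\le V(|\xi|)+1/2$. We apply \eqref{eq:erdelyi} in each variable $t_l$, and \eqref{eq:markov1} for the derivatives, to obtain
\[
\big(|p(\xi)|^2+|\nabla p(\xi)|^2\big)e^{-2V(|\xi|)}\le Cm^{2d}(m^2+\sigma)^2\int_{|h|\le1}|p(\xi+h)|^2e^{-2V(|\xi+h|)}dh .
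\]
With a suitable $\Lambda$, this gives $|p(\xi)|\le\Lambda e^{V(|\xi|)}\|p\|_V$. After integration over $\xi$, it also gives $\|\partial_ep\|_V\le\Lambda\|p\|_V$ for every unit vector $e$.

On the $m$-dimensional space of the sums $p$, translation by $te$ is the operator $\exp(t\partial_e)$. Its norm is at most $e^{\Lambda t}$ for $t\ge0$, which proves \eqref{eq:shift}. Furthermore, $\partial_e$ has imaginary eigenvalues, and the strictly triangular part of its Schur form has norm at most $2\Lambda$. For such an operator, Van Loan's estimate \cite{VL} reads
\[
\|\exp(t\partial_e)\|\le\sum_{j<m}\frac{(2\Lambda t)^j}{j!}\le(1+2\Lambda t)^m .
\]
Evaluating the translated sum at the origin yields \eqref{eq:growth}.
\end{proof}

\subsection{An optimal contour for each frequency}

Let $V^*(t)=\sup_{r\ge0}(rt-V(r))$. If $0<\eta<1$ and $|y|\le(1-\eta)t$, then
\[
-\xi\cdot y-V(|\xi|)\le(1-\eta)V^*(t)-\eta V(|\xi|).
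\]
It follows from \eqref{eq:admissible} and \eqref{eq:V} that
\begin{equation}\label{eq:Mbound}
M(iy)\le C\eta^{-d/2}e^{(1-\eta)V^*(t)},\qquad|y|\le(1-\eta)t .
\end{equation}
Since $V^*(1/2)\le1/2$, we have in particular $M\le C$ for $|y|\le1/4$.

With a sufficiently large constant $C_1\ge192d$, define
\[
\nu=2(m+d+1),\qquad T=C_1\nu^2\Lambda,\qquad\theta=\frac1{\Lambda T},
\]
and
\[
t_*=\max\{t\in[0,\Lambda]:V^*(t)\le\Lambda T\},\qquad b=(1-\theta)t_*,\qquad b'=(1-\theta/2)t_* .
\]
Note that $t_*\ge1/2$ and $1/4<b<b'<\Lambda$. By \eqref{eq:Mbound} there is a number $\Phi=C\Lambda T\ge\Lambda T$ such that
\begin{equation}\label{eq:Phi}
1\le M(x+iy)\le e^{\Phi},\qquad|y|\le b' .
\end{equation}
The samples will be taken in the convex set
\[
\cD=\{x+iy:\ |x|_\infty\le a+2,\ |y|\le b\},\qquad a=\sigma+m\Lambda\sqrt{3\Phi}.
\]
The numbers $\Lambda$, $T$, $\theta^{-1}$, $\Phi$ and $a$ are polynomially bounded and do not depend on the positions of the nodes.

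\begin{lemma}\label{lem:contour}
There is a polynomially bounded $\Gamma\ge1$, independent of the positions of the nodes, such that every function $g$ analytic in a neighborhood of $\cD$ satisfies
\[
\|g\|_X\le\Gamma\max_{\cD}\frac{|g|}{M}.
\]
\end{lemma}

\begin{proof}
Assume that $|g|\le M$ on $\cD$. We begin by localizing $g$ without changing its values at the nodes. Put
\[
h_j(z)=\exp\Big(-\frac1{(m\Lambda)^2}\sum_{l=1}^d(z_l-x_{j,l})^2\Big),\qquad\psi=1-\prod_{j=1}^m(1-h_j).
\]
Then $\psi=1$ on $X$. Let $|y|\le\Lambda$ and $\alpha=|x-x_j|/(m\Lambda)$. For $0\le s\le1$ we have
\[
|h_j(x+isy)|\le e^{1-\alpha^2},\qquad\Big|\frac{d}{ds}h_j(x+isy)\Big|\le\frac2m(\alpha+1)e^{1-\alpha^2}\le\frac Cm .
\]
Since $0<h_j(x)\le1$, it follows that $|1-h_j|\le1+C/m$ on $\cD$. Hence $|\psi|\le C$ there and, by telescoping the product, $|\psi|\le C\sum_j|h_j|$. The function $u=\psi g$ therefore satisfies
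\begin{equation}\label{eq:u}
|u|\le CM\ \text{ on }\cD,\qquad|u|\le Cme^{-2\Phi}\ \text{ on }\cD\cap\{|x|_\infty\ge a\}.
\end{equation}

Convolve the indicator function of $[-a-\frac12,a+\frac12]$ with $\nu+1$ uniform densities on centered intervals of length $1/(\nu+1)$, and let $\chi$ be the $d$-fold tensor product of the result. This standard cutoff is of class $C^\nu$. It equals $1$ for $|x|_\infty\le a$, vanishes for $|x|_\infty\ge a+1$, and satisfies $|\partial_l^j\chi|\le(4\nu)^j$ for $0\le j\le\nu$. By Fourier inversion,
\begin{equation}\label{eq:inversion}
\sum_jc_jg(x_j)=(2\pi)^{-d}\int F(\xi)p(\xi)\,d\xi,\qquad F(\xi)=\int\chi(x)u(x)e^{-i\xi\cdot x}dx .
\end{equation}

\emph{Frequencies $|\xi|>T$.} Cauchy's estimate on discs of radius $1/4$ gives $|\partial_l^ju|\le Cj!\,4^j$ on the support of $\chi$. Thus $|\partial_l^\nu(\chi u)|\le C(8\nu)^\nu$. Integrating by parts in the variable for which $|\xi_l|$ is largest, we get
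\[
|F(\xi)|\le Ca^d\Big(\frac{8\nu\sqrt d}{|\xi|}\Big)^{\nu}\le Ca^d(3\Lambda|\xi|)^{-m-d-1}.
\]
By \eqref{eq:growth}, these frequencies contribute at most $Ca^d\|p\|_V$ to \eqref{eq:inversion}.

\emph{Frequencies $0<|\xi|=r\le T$.} Let $r'$ minimize $V(s)+\Lambda(r-s)$ over $s\in[0,r]$, and denote the minimum by $U$. Then $0\le U\le\Lambda T$, and \eqref{eq:shift} at the point $r'\xi/r$ gives
\begin{equation}\label{eq:pU}
|p(\xi)|\le\Lambda e^{U}\|p\|_V .
\end{equation}
If $r'<r$, let $t=\Lambda$. If $r'=r$, let $t$ be the left derivative of $V$ at $r$, which lies in $[0,\Lambda]$. In both cases $t$ is a subgradient of $V$ at $r'$. Therefore
\[
V^*(t)=tr'-V(r')\le\Lambda T,\qquad rt-V^*(t)=U,
\]
and in particular $t\le t_*$. We choose the contour $\R^d+iy$ with $y=-(1-\theta)t\,\xi/r$. Then $|y|\le b$, and by \eqref{eq:Mbound} and $\theta U\le1$,
\begin{equation}\label{eq:MU}
M(iy)e^{\xi\cdot y}\le C\theta^{-d/2}e^{-(1-\theta)U}\le C\theta^{-d/2}e^{-U}.
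\end{equation}
To move the contour, set
\[
I(s)=\int\chi(x)\,u(x+isy)\,e^{-i\xi\cdot(x+isy)}dx,\qquad0\le s\le1 .
\]
We have $I(0)=F(\xi)$ and $|I(1)|\le Ca^dM(iy)e^{\xi\cdot y}$. By analyticity and an integration by parts,
\[
I'(s)=-i\int(y\cdot\nabla\chi)(x)\,u(x+isy)\,e^{-i\xi\cdot(x+isy)}dx .
\]
Since $-\Phi\le\xi\cdot y\le0$, the second bound in \eqref{eq:u} shows that
\[
|I'(s)|\le Ca^d\Lambda\nu m\,e^{-2\Phi}\le Ca^de^{-\Phi}\le Ca^dM(iy)e^{\xi\cdot y}.
\]
Combining these estimates with \eqref{eq:pU} and \eqref{eq:MU}, we see that the factors $e^{\pm U}$ cancel:
\[
|F(\xi)p(\xi)|\le Ca^d\Lambda\theta^{-d/2}\|p\|_V .
\]

Altogether, $|\sum_jc_jg(x_j)|\le Ca^dT^d\Lambda\theta^{-d/2}\|p\|_V$. It remains to return to the weight $w$. By \eqref{eq:growth}, \eqref{eq:V} and $T\ge3\Lambda$,
\[
\int_{|\xi|>T}|p|^2e^{-2V}d\xi\le\|p\|_V^2\int_{|\xi|>T}|\xi|^{4m+2}e^{1-|\xi|}d\xi\le\tfrac12\|p\|_V^2,
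\]
where the last step uses $T\ge C_1m^2$ with $C_1$ large. Hence $\|p\|_V^2\le C(1+T)^q\int|p|^2w$ by \eqref{eq:admissible}. The assertion now follows from \eqref{eq:norms}.
\end{proof}

\subsection{Choice of the degree and the grid}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first choose $n$. On the tube $\Omega=\{|y|<b'\}$, the unit ball of $\cH$ consists of the functions
\[
f(z)=\int e^{i\xi\cdot z}\phi(\xi)w(\xi)\,d\xi,\qquad\int|\phi|^2w\le1 .
\]
We approximate $f$ by the polynomial
\begin{equation}\label{eq:approx}
g(z)=\int_{|\xi|\le T'}\sum_{j<n}\frac{(i\xi\cdot z)^j}{j!}\,\phi(\xi)w(\xi)\,d\xi .
\end{equation}
The bound $M\le C$ for $|y|\le1/4$ implies
\begin{equation}\label{eq:tail}
\int_{|\xi|>T'}w\,d\xi\le Ce^{-T'/(2\sqrt d)} .
\end{equation}
If $|y|\le b$, then $y=(1-\theta/2)y_0$ with $|y_0|\le b'$. H\"older's inequality and \eqref{eq:Phi} give
\[
\int_{|\xi|>T'}e^{-2\xi\cdot y}w\,d\xi\le e^{2\Phi}\Big(\int_{|\xi|>T'}w\,d\xi\Big)^{\theta/2}.
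\]
With $\varrho=\max_{\cD}|z|$, the Cauchy--Schwarz inequality now yields
\[
\max_\cD|f-g|\le Ce^{\Phi-\theta T'/(8\sqrt d)}+e^{T'\varrho}\frac{(T'\varrho)^n}{n!}.
\]
We can choose first $T'$ and then $n$, both polynomially bounded, so that the right hand side is at most $\epsilon/(2\Gamma)$. Since $M\ge1$, Lemma~\ref{lem:contour} shows that \eqref{eq:resolved} holds for every $Z\subset\cD$. Moreover, $N\le n^d$.

Next we choose the grid, by a weighted version of the usual construction of admissible meshes \cite{CL}. The function $\log M$ is convex in $y$. By \eqref{eq:Phi} and $b'-b\ge\theta/4$, it is Lipschitz on $\cD$ with constant $4\Phi/\theta$. Let $g\in\cP$ satisfy $\max_\cD|g|/M=1$, with the maximum attained at $z_0$. For $\zeta\in\C^d$ with $|\zeta|\le1/4$, consider the segment
\[
z_0+s(\zeta-z_0),\qquad0\le s\le s_1=\frac{\theta}{8\Phi\varrho}.
\]
It lies in $\cD$, and along it $|g|\le M\le eM(z_0)$. By Markov's inequality, the derivative of $g$ with respect to $s$ is at most $2en^2M(z_0)/s_1$ in modulus. At $s_0=s_1/(4en^2)$ we therefore have $|g|\ge M(z_0)/2\ge M/(2e)$. As $\zeta$ varies, these points fill a ball of radius $s_0/4$ in $\cD$.

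Let $Z_0$ be the intersection of $\cD$ with a cubic lattice whose spacing is a small constant times $s_0/m$, so that each such ball contains more than $m$ lattice points. At least one of them belongs to $Z=Z_0\setminus X$. Hence
\[
\max_\cD|g|/M\le2e\,\|g\|_Z,\qquad g\in\cP .
\]
In particular, no nonzero $g\in\cP$ vanishes on $Z$, and Lemma~\ref{lem:contour} gives $\kappa\le(2e\Gamma)^2$. The number of grid points is polynomially bounded.

Finally, we reduce the spacing by a factor of at most two, so that it is a power of two in the original variable. The coordinates of the grid points are polynomially bounded integer multiples of the spacing. They are thus floating point numbers if $Q^C\epsilon\le1$ with $C$ large enough. The same condition ensures $\delta\le1/100$, and Theorem~\ref{thm:rel} completes the proof.
\end{proof}

\subsection{Examples}

\begin{example}\label{ex:imq}
The inverse multiquadric $\varphi(x)=(1+|x|^2)^{-\beta}$ is admissible for every $\beta>0$. It is a mixture of Gaussians, and its spectral density $w_\beta$ is a multiple of $|\xi|^{\beta-d/2}K_{\beta-d/2}(|\xi|)$, where $K_\mu$ is the modified Bessel function \cite[Thm.~8.15]{Wen}. For $\beta=(d+1)/2$ this is a multiple of $e^{-|\xi|}$. Convolution preserves log-concavity, so $w_0=w_{\beta'}$ is log-concave whenever $\beta'$ is a positive integer multiple of $(d+1)/2$. Choose such a $\beta'\ge\beta$. The first condition in \eqref{eq:admissible} follows from $K_\mu(r)\sim\sqrt{\pi/(2r)}\,e^{-r}$, with $q=\beta'-\beta$. The second holds because $\int e^{\xi\cdot y}w_\beta\,d\xi$ equals $(1-|y|^2)^{-\beta}$ for $|y|<1$ and is infinite otherwise.
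\end{example}

\begin{example}\label{ex:gauss}
For individual kernels the parameters can be much smaller than in the general proof. Let $d=1$ and $\varphi(x)=e^{-x^2/2}$, and use the scaled variable, so that $X\subset[-\sigma,\sigma]$. Then $M(x+iy)=e^{y^2}$, and $f=e^{-z^2/2}\sum_kh_kz^k$ has $\|f\|_\cH^2=\sum_kk!\,|h_k|^2$. Take for $\cD$ the disc $|z|\le\rho$, where $\rho^2=\lceil256(\sqrt m+\sigma)^2\rceil$.

If $g$ is analytic and $|g|\le M$ on $\cD$, then $h=e^{z^2/2}g$ satisfies $|h|\le e^{|z|^2/2}$ there. Integration of $|h|^2e^{-|z|^2}$ over the disc gives
\[
\rho^2\ge\sum_k|h_k|^2\int_0^{\rho^2}t^ke^{-t}dt\ge\frac12\sum_{k<\rho^2}k!\,|h_k|^2,
\]
because the median of a gamma distribution lies below its mean. On $|z|\le\rho/4$, the rest of the Taylor series of $h$ is bounded by $\eta=2e^{\rho^2/2}4^{-\rho^2}$. Its divided differences of order $j$ on $X$ are at most $2\eta(8/\rho)^j$, and $e^{-z^2/2}\prod_{i\le j}(z-x_i)$ has norm at most $(\sqrt m+\sigma)^j$ in $\cH$. Interpolating the remainder in Newton form, we find $\|g\|_X\le\sqrt2\,\rho+4\eta\le2\rho$.

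Furthermore, $|f|\le e^{4\rho^2}\|f\|_\cH$ for $|z|\le2\rho$, so Taylor truncation after $N$ terms has error at most $2^{1-N}e^{4\rho^2}\|f\|_\cH$ on $\cD$. With a sufficiently fine grid we can therefore take
\[
N=\mathcal{O}(m+\sigma^2+\log\epsilon^{-1}),\qquad\kappa=\mathcal{O}(m+\sigma^2).
\]
\end{example}

\begin{example}\label{ex:cheb}
Accurate Chebyshev coefficients are no substitute for the samples. Take the kernel $e^{-\sigma^2(x-y)^2/2}$ and $m=r+1\ge2$ fixed nodes in $[-1,1]$, and let $\sigma\to0$. The Taylor series shows that the coefficient of $T_r(x)T_r(y)$ in the Chebyshev expansion of the kernel is
\[
a_{rr}\sim4^{1-r}\sigma^{2r}(2r-1)!!/(r!)^2 .
\]
Choose $c$ such that the Taylor polynomial of degree $r$ of $p(\xi)=\sum_jc_je^{i\sigma\xi x_j}$ is the monic Hermite polynomial for the standard normal density $w$. Then $c=\mathcal{O}(\sigma^{-r})$, so that $\int|p|^2w\to r!$, while $|\sum_jc_jT_r(x_j)|\sim2^{r-1}r!\,\sigma^{-r}$. By \eqref{eq:norms},
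\[
\liminf_{\sigma\to0}\ a_{rr}\|T_r\|_X^2\ge\frac{(2r-1)!!}{r!}\ge\frac{2^r}{2r+1}.
\]
Replacing $a_{rr}$ by $(1+\epsilon)a_{rr}$ multiplies $\det A$ by $1+\epsilon\,a_{rr}\|T_r\|_X^2$. The error is thus amplified by a factor exponential in $m$.
\end{example}

\begin{example}\label{ex:gap}
Analyticity alone does not imply a polynomial bound. Let $d=1$ and $\sigma=1$, and let $w$ be the indicator function of $\frac12\le|\xi|\le1$. Take the $m=2r+1$ nodes $j/r$ with $|j|\le r$. The exponential sum
\[
p(\xi)=\Big(1-\frac{\sin^2(\xi/(2r))}{\sin^2(1/(2r))}\Big)^r
\]
has $\sum_jc_j=p(0)=1$, and $|p|\le(3/4)^r$ on the support of $w$. Testing \eqref{eq:kappa} with $g=1$ gives $\kappa\ge(4/3)^{m-1}$ for every $Z$, although the kernel is entire. By Theorem~\ref{thm:lower}, no choice of complex samples with errors \eqref{eq:noise} avoids an exponential loss in the determinant.
\end{example}

\section{Eigenvalues of integral operators}\label{sec:op}

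The coefficients of the Mercer expansion are the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of the integral operator with kernel \eqref{eq:stationary} on $L^2([-1,1]^d)$. They can be obtained from a quadrature rule. The point that needs attention is that the rule is itself rounded, and that its rounding errors may be far larger than $\mu_k$. We assume that Gauss--Legendre nodes and weights are available to working precision.

\begin{theorem}\label{thm:op}
For every admissible $\varphi$ on $\R^d$ there is a constant $C$ with the following property. Let $0<\mu_*<1$, put
\[
Q_*=2+\sigma+\log\epsilon^{-1}+\log\mu_*^{-1},
\]
and suppose that $Q_*^C\epsilon\le1$. Then the algorithm of \S\ref{sec:alg}, applied to a rounded Gauss--Legendre rule, computes every $\mu_k\ge\mu_*$ with relative error at most $Q_*^C\epsilon$ from at most $Q_*^C$ samples.
\end{theorem}

\begin{proof}
Let $\eta=\epsilon\sqrt{\mu_*}$. For real arguments, \eqref{eq:approx} and \eqref{eq:tail} show that each $f\in\cH$ is within $\eta\|f\|_\cH$, uniformly on the cube, of a polynomial $g$ of degree less than $n'$, where $n'\le C(1+\sigma)\log\eta^{-1}$. The tensor product rule with $n'$ points in each variable integrates $|g|^2$ exactly.

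Let $X$ consist of the rounded nodes, which are distinct because $(n')^2\epsilon$ is small. Let $D$ contain the rounded square roots of the weights. By the inequalities of Markov and Nikolskii, rounding a node changes the value of $g$ by at most $C(n')^{d+2}\epsilon\|g\|_{L^2}$. Hence
\[
\big|\,|Df(X)|-\|f\|_{L^2}\big|\le C(n')^{d+2}\epsilon\,\|f\|_{L^2}+C\eta\,\|f\|_\cH,\qquad f\in\cH .
\]
The maps $f\mapsto Df(X)$ and $f\mapsto f|_{[-1,1]^d}$ on $\cH$ have the singular values $\sqrt{\lambda_k}$ and $\sqrt{\mu_k}$, where we set $\lambda_k=0$ for $k>m$. The minimax principle gives
\[
|\sqrt{\lambda_k}-\sqrt{\mu_k}|\le C(n')^{d+2}\epsilon\sqrt{\mu_k}+C\eta .
\]
For $\mu_k\ge\mu_*$ the last term is at most $C\epsilon\sqrt{\mu_k}$. It remains to apply Theorem~\ref{thm:main} with $m=(n')^d$.
\end{proof}

For a fixed admissible kernel, a fixed number of significant digits of an eigenvalue of size $10^{-p}$ can thus be obtained from samples with $\mathcal{O}(\log p)$ digits. On an interval, the same precision suffices for all of the arithmetic.

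\section{Conclusion}\label{sec:conclusion}

Complex samples are known to determine small Taylor and Chebyshev coefficients of many functions to high relative accuracy. We have shown that, for a broad class of analytic kernels, they do the same for eigenvalues, where the basis is unknown and the dependence on the data is nonlinear. The attainable accuracy is governed by the condition number \eqref{eq:kappa}, which compares the pointwise bound $|g|\le M$ with the norm of the native space. It is polynomially bounded for radial log-concave spectral densities and for inverse multiquadrics, uniformly in the nodes, and it can be exponentially large when the spectrum has a gap.

The following questions are left open.
\begin{itemize}
\item Can the exact pivoting steps be avoided for $d\ge2$, at least for nodes in general position?
\item What is the true exponent in \eqref{eq:main}? Example~\ref{ex:gauss} suggests that the general proof is very pessimistic.
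\item The algorithm finds the interpolation points and the scales by itself, but the degree and the sampling region are inputs. Can they be determined from the samples as well?
\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem{BU} S.~Barthelm\'e and K.~Usevich. Spectral properties of kernel matrices in the flat limit. \emph{SIAM J. Matrix Anal. Appl.}, 42, 2021.

\bibitem{Bo} F.~Bornemann. Accuracy and stability of computing high-order derivatives of analytic functions by Cauchy integrals. \emph{Found. Comput. Math.}, 11, 2011.

\bibitem{BDSV} L.~Bos, S.~De~Marchi, A.~Sommariva, and M.~Vianello. Computing multivariate Fekete and Leja points by numerical linear algebra. \emph{SIAM J. Numer. Anal.}, 48, 2010.

\bibitem{CL} J.-P. Calvi and N.~Levenberg. Uniform approximation by discrete least squares polynomials. \emph{J. Approx. Theory}, 152, 2008.

\bibitem{De} J.~Demmel. Accurate singular value decompositions of structured matrices. \emph{SIAM J. Matrix Anal. Appl.}, 21, 1999.

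\bibitem{DGE} J.~Demmel, M.~Gu, S.~Eisenstat, I.~Slapni\v{c}ar, K.~Veseli\'c, and Z.~Drma\v{c}. Computing the singular value decomposition with high relative accuracy. \emph{Linear Algebra Appl.}, 299, 1999.

\bibitem{Er} T.~Erd\'elyi. Inequalities for exponential sums. arXiv:1602.02315, 2016.

\bibitem{FM} G.~E. Fasshauer and M.~J. McCourt. Stable evaluation of Gaussian radial basis function interpolants. \emph{SIAM J. Sci. Comput.}, 34, 2012.

\bibitem{FLF} B.~Fornberg, E.~Larsson, and N.~Flyer. Stable computations with Gaussian radial basis functions. \emph{SIAM J. Sci. Comput.}, 33, 2011.

\bibitem{FW} B.~Fornberg and G.~Wright. Stable computation of multiquadric interpolants for all values of the shape parameter. \emph{Comput. Math. Appl.}, 48, 2004.

\bibitem{Hi} N.~J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. SIAM, second edition, 2002.

\bibitem{KO} T.~Karvonen and C.~J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

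\bibitem{Kn} D.~E. Knuth. Semi-optimal bases for linear dependencies. \emph{Linear Multilinear Algebra}, 17, 1985.

\bibitem{Ko} P.~Koev. Accurate eigenvalues and SVDs of totally nonnegative matrices. \emph{SIAM J. Matrix Anal. Appl.}, 27, 2005.

\bibitem{LY} V.~I. Lutsenko and R.~S. Yulmukhametov. A generalization of the Paley--Wiener theorem to weighted spaces. \emph{Mat. Zametki}, 48, 1990.

\bibitem{MP} V.~Mehrmann and F.~Poloni. Doubling algorithms with permuted Lagrangian graph bases. \emph{SIAM J. Matrix Anal. Appl.}, 33, 2012.

\bibitem{SS} Z.~Shen and K.~Serkh. On the evaluation of the eigendecomposition of the Airy integral operator. arXiv:2104.12958, 2021.

\bibitem{VL} C.~Van~Loan. The sensitivity of the matrix exponential. \emph{SIAM J. Numer. Anal.}, 14, 1977.

\bibitem{WH} H.~Wang and D.~Huybrechs. Fast and highly accurate computation of Chebyshev expansion coefficients of analytic functions. arXiv:1404.2463, 2014.

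\bibitem{We} M.~Webb. Low-rank approximation of analytic kernels. arXiv:2509.14017, 2025.

\bibitem{Wen} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\bibitem{WF} G.~B. Wright and B.~Fornberg. Stable computations with flat radial basis functions using vector-valued rational approximations. \emph{J. Comput. Phys.}, 331, 2017.

\bibitem{XRY} H.~Xiao, V.~Rokhlin, and N.~Yarvin. Prolate spheroidal wavefunctions, quadrature and interpolation. \emph{Inverse Problems}, 17, 2001.

\bibitem{YXY} X.~Ye, J.~Xia, and L.~Ying. Analytical low-rank compression via proxy point selection. \emph{SIAM J. Matrix Anal. Appl.}, 41, 2020.

\end{thebibliography}

\end{document}
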